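# The Step Size Threshold of Mini-Batch SGD under Arbitrary Schedules and Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizers that stochastic gradient descent (SGD) can reach depend on a step size threshold set by the local geometry and the batch size. For stochastic quadratic problems, Patel bounded this threshold from both sides, and later work computed it exactly for constant step sizes and independent batches. However, in practice the step size varies and the batches come from a shuffled data set. Here, we first close the gap between Patel's bounds for arbitrary schedules. We then remove independence: on every finite-sum quadratic problem, the threshold below which all schedules converge under random reshuffling equals the independent-sampling threshold up to absolute constants. In particular, it grows linearly with the batch size and then approaches the gradient descent threshold, even though individual batches may strongly expand the error. Finally, we give an explicit constant for single samples, and we show that some loss is unavoidable.

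**AMS classification:** 90C15; 90C30

## 1. Introduction

The largest step size that SGD tolerates near a minimizer helps explain its preference for flat minimizers. Patel [1] made this precise for SGD-$k$, that is, SGD with batch size $k$, on a stochastic quadratic problem. The main theorems of [1] give mean-square convergence for schedules below one threshold, and divergence for schedules above another. The two thresholds differ, and they move further apart when the samples have no common minimizer. For constant step sizes, a sequence of works [2–5] led to the exact threshold of Mulayoff and Michaeli [6].

All of these results draw each batch independently of the past. Implementations instead shuffle the $n$ samples and cut them into batches. Recht and Ré [7] proposed matrix inequalities to compare the two schemes, but their conjecture is false [8, 9]. Restricted comparisons [10, 11] are now known for step sizes up to order $1/(\sqrt n\,L_{\max})$ [12], where $L_{\max}$ is the largest curvature of a sample. For general convex losses, Liu [14] raised the admissible step size from order $1/(nL_{\max})$ [13] to the threshold $2/L_{\max}$, and Chen and Zhang [15] treated the last iterate. The error dynamics with fixed batches are studied in [16]. To our knowledge, none of these works reaches a constant fraction of the exact threshold.

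### 1.1. The Contraction Argument

The large-step analyses of reshuffling rely on every update being nonexpansive. Two examples show how much this can lose.

First, take scalar samples with curvatures $\sqrt n,1,\dots,1$. Independent SGD-1 converges for every constant step size below $1$. Nonexpansiveness requires a step size of at most $2/\sqrt n$.

Second, let the sample Hessians be the $p$ coordinate projections of $\mathbb R^p$, each repeated $k$ times, where $p\ge k$. The threshold of independent SGD-$k$ is $2kp/(p+k-1)\ge k$. However, the worst batch has curvature $1$, so nonexpansiveness requires a step size of at most $2$.

Thus, the contraction argument can miss the entire benefit of the batch size. Near the threshold, stability comes from averaging expanding updates against contracting ones. Does this averaging survive when the batches are dependent?

### 1.2. Main Contribution

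Let $\lambda_1$ be the largest eigenvalue of the expected Hessian, and let $T_k$ be the threshold for constant step sizes and independent samples.

Our main result (Theorems 4.7 and 4.8) is that there is an absolute constant $c>0$ such that, for every $\delta\in(0,1/2]$, reshuffled SGD-$k$ is mean-square stable for every schedule with
$$
0\le C_N\le\min\Big\{(1-\delta)\frac2{\lambda_1},\;c\,\delta^4\,k\,T_1\Big\}.
$$
The constant does not depend on the dimension, the number of samples, the batch size or the Hessians. Consequently, for $k\le n/2$, the threshold $T_k^{\rm RR}$ below which all schedules converge under reshuffling satisfies (Theorem 4.9)
$$
\frac c{16}\,T_k\le T_k^{\rm RR}\le2\,T_k .
$$
For large batches, it is asymptotic to $2/\lambda_1$.

For independent samples, we show that the single number $T_k$ replaces all four thresholds of [1], for every schedule (Theorems 3.2 and 3.3).

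### 1.3. Outline

In §2, we review the threshold for constant step sizes. In §3, we extend it to schedules. In §4, we analyze reshuffling. In §5, we study the constant that reshuffling costs. In §6, we conclude.

## 2. The Classical Threshold

We use the quadratic problem of [1].

**Problem 2.1 (Quadratic Problem).** Let $Q\in\mathbb R^{p\times p}$ be a random symmetric positive semidefinite matrix, and let $r$ be a random vector in its range. Suppose that both have finite second moments and that $H=\mathbb E[Q]\ne0$. Find a minimizer $\theta^*$ of $\frac12\theta'H\theta+\mathbb E[r]'\theta$.

Let $g=Q\theta^*+r$, so that $\mathbb E[g]=0$. The minimizer is *homogeneous* if $g=0$ almost surely, and *inhomogeneous* otherwise. In terms of $x_N=\theta_N-\theta^*$, SGD-$k$ is
$$
x_{N+1}=x_N-C_{N+1}\big(\bar Q_{N+1}x_N+\bar g_{N+1}\big),\tag{1}
$$
where bars denote averages over a batch of $k$ samples. The error is $e_N=x_N'Hx_N$. The starting point is deterministic, and so are the step sizes unless we say otherwise.

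Almost surely, $Q$ vanishes on the null space of $H$. That component of $x_N$ never moves and does not affect $e_N$. We therefore assume that $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$.

Give $\mathbb R^{p\times p}$ the Frobenius inner product. For a symmetric matrix $A$, define the self-adjoint operators $A^LX=AX$ and $A^RX=XA$. For real $k\ge1$, let
$$
\mathcal L=H^L+H^R,\qquad
\mathcal D_k=\Big(1-\frac1k\Big)H^LH^R+\frac1k\mathbb E[Q^LQ^R],\qquad
\frac1{T_k}=\max_{X\ne0}\frac{\langle X,\mathcal D_kX\rangle}{\langle X,\mathcal LX\rangle}.\tag{2}
$$
For $k$ independent samples, $\mathcal D_kX=\mathbb E[\bar QX\bar Q]$. The following known result is our point of comparison.

**Theorem 2.2 (See [6]).** *Let $(Q,r)$ be uniform on $n$ samples, with a homogeneous minimizer. Let the batches be independent uniform subsets of size $k<n$, and put $k'=k(n-1)/(n-k)$. For a constant step size $C>0$, $\mathbb E[e_N]$ is bounded from every starting point if and only if $C\le T_{k'}$. It tends to zero if $C<T_{k'}$.*

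We need two basic facts. The first is a form of the Perron–Frobenius theorem for positive maps [17], which is also central in [6]. The second expresses the familiar linear scaling in the batch size [3].

**Lemma 2.3.** *The maximum in (2) is attained at some $X\succeq0$. If a map $\Phi(X)=\mathbb E[PXP']$ is self-adjoint, then $\|\Phi\|=\langle Y,\Phi Y\rangle$ for some $Y\succeq0$ with $\|Y\|_F=1$.*

*Proof.* Take a singular value decomposition $X=\sum_as_au_av_a'$. Let $X_1=\sum_as_au_au_a'$ and $X_2=\sum_as_av_av_a'$. Then
$$
|\langle X,\Phi X\rangle|=\Big|\mathbb E\sum_{a,b}s_as_b(u_a'Pu_b)(v_a'Pv_b)\Big|
\le\tfrac12\langle X_1,\Phi X_1\rangle+\tfrac12\langle X_2,\Phi X_2\rangle .
$$
The three matrices have equal Frobenius norms, which gives the second claim. For the first, apply the inequality with $P=H$ and with $P=Q$, and use $2\langle X,\mathcal LX\rangle=\langle X_1,\mathcal LX_1\rangle+\langle X_2,\mathcal LX_2\rangle$. ∎

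**Lemma 2.4.** *We have $\frac12\min\{2/\lambda_1,kT_1\}\le T_k\le\min\{2/\lambda_1,kT_1\}$. Moreover, $T_{k'}\le(k'/k)T_k$ whenever $k'\ge k$.*

*Proof.* Since $H^LH^R\succeq0$, we have $k'\mathcal D_{k'}\succeq k\mathcal D_k$. This gives the last claim and $T_k\le kT_1$. Testing (2) with $X=vv'$, for a top eigenvector $v$ of $H$, gives $T_k\le2/\lambda_1$. Finally, $H^LH^R\preceq(\lambda_1/2)\mathcal L$ gives $1/T_k\le\lambda_1/2+1/(kT_1)$. ∎

## 3. SGD-$k$ with Independent Samples

In this section, all samples are independent copies of $(Q,r)$. The second-moment operators for different step sizes need not commute, so an eigenvalue above one at each step does not by itself imply divergence. We will instead find one quadratic function that works for all step sizes.

Call a subspace $\mathcal V$ invariant if $Q\mathcal V\subseteq\mathcal V$ almost surely. Because $Q$ is symmetric, $\mathbb R^p$ is an orthogonal sum of minimal nonzero invariant subspaces. Fix such a decomposition and call its members *blocks*. The recursion (1) decouples over the blocks. Let $T_k(\mathcal V)$ be the threshold (2) of the problem restricted to $\mathcal V$.

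**Lemma 3.1.** *We have $T_k=\min_{\mathcal V}T_k(\mathcal V)$. Restrict the problem to a block, and put $T=T_k(\mathcal V)$. Then there is an $X\succ0$ with $\mathcal LX=T\mathcal D_kX\succ0$. Define $|v|_X^2=v'Xv$ and*
$$
q(x)=\mathbb E|\bar Qx+\bar g|_X^2,\qquad w=\tfrac1k\mathbb E[QXg],\qquad V(x)=|x+TX^{-1}H^{-1}w|_X^2 .
$$
*For every $x$ and every real $C$,*
$$
\mathbb E\,V\big(x-C(\bar Qx+\bar g)\big)=V(x)+C(C-T)\,q(x)+CT\,q(0).\tag{3}
$$

*Proof.* On the block, let $X\succeq0$ attain (2). Stationarity gives $\mathcal LX=T\mathcal D_kX$. If $Xv=0$, then $v'(\mathcal LX)v=0$, so $\mathbb E[v'QXQv]=0$ and $XQv=0$ almost surely. Hence the null space of $X$ is invariant, and minimality gives $X\succ0$. Also, $\mathcal D_kX\succeq HXH\succ0$.

Since $q(x)=x'(\mathcal D_kX)x+2w'x+q(0)$, we have
$$
2(x+TX^{-1}H^{-1}w)'XHx=T\big(q(x)-q(0)\big).
$$
Expanding the square in $V$ now gives (3).

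Finally, let $T_{\min}$ be the smallest block threshold. Restricting the test matrices in (2) gives $T_k\le T_{\min}$. Let $\hat X$ be the direct sum of the matrices $X$, and let $Z\succeq0$ attain (2) on $\mathbb R^p$. Then
$$
T_k\langle Z,\mathcal D_k\hat X\rangle=\langle Z,\mathcal L\hat X\rangle\ge T_{\min}\langle Z,\mathcal D_k\hat X\rangle>0,
$$
so $T_k\ge T_{\min}$. ∎

Below, $\alpha$ and $\kappa$ denote positive constants that may depend on the problem and on $k$, and may change between lines.

**Theorem 3.2 (Homogeneous Minimizer).** *Suppose that $\theta^*$ is homogeneous. If $0\le C_j\le T_k$ for all $j$, then*
$$
\mathbb E[e_N]\le\kappa\,e_0\exp\Big(-\alpha\sum_{j\le N}C_j(T_k-C_j)\Big).
$$
*If $C_j\notin(0,T_k(\mathcal V))$ for all $j$, and $x_0^{\mathcal V}$ is the component of $x_0$ in the block $\mathcal V$, then*
$$
\mathbb E[e_N]\ge\kappa^{-1}\|x_0^{\mathcal V}\|^2\prod_{j\le N}\big(1+\alpha C_j(C_j-T_k(\mathcal V))\big).
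$$

*Proof.* Here $w=0$ and $q(0)=0$. On each block, $V$, $q$ and $x'Hx$ are positive definite quadratic forms, and so are comparable. Insert $q\ge\alpha V$ into (3) according to the sign of $C(C-T)$, and iterate. For the first claim, use $T_k(\mathcal V)\ge T_k$ and sum over the blocks. ∎

For the inhomogeneous case, we use a standard recursion. Suppose that $u_j\ge0$, $0\le\alpha t_j\le1$ and
$$
u_{j+1}\le(1-\alpha t_j)u_j+\kappa t_j^2.\tag{4}
$$
The right side is a convex combination of $u_j$ and $\kappa t_j/\alpha$. Hence $u_j$ is bounded, and $\limsup u_j\le(\kappa/\alpha)\limsup t_j$ if $\sum t_j=\infty$.

**Theorem 3.3 (Inhomogeneous Minimizer).** *If $0\le C_j\le\bar C<T_k$ and $\sum C_j=\infty$, then $\limsup\mathbb E[e_N]\le\kappa\limsup C_N$, where $\kappa$ may also depend on $\bar C$.*

*Suppose instead that $C_j\ge T_k(\mathcal V)$ for all $j$. If the component of $g$ in $\mathcal V$ vanishes almost surely, the lower bound of Theorem 3.2 holds. Otherwise, from every starting point,*
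$$
\kappa\,(1+\mathbb E[e_N])\ge N+\prod_{j\le N}\big(1+\alpha C_j(C_j-T_k(\mathcal V))\big).
$$

*Proof.* On a block, one step changes $|x|_X^2$ in expectation by
$$
C(C-T)\,x'(\mathcal D_kX)x+2C^2w'x+C^2q(0).
$$
For $0\le C\le\bar C$, Young's inequality bounds this by $-\alpha C|x|_X^2+\kappa C^2$. The first claim follows from (4).

If $g$ vanishes on $\mathcal V$, apply Theorem 3.2 to that block. Otherwise,
$$
q(x)=|Hx|_X^2+\tfrac1k\mathbb E|(Q-H)x+g|_X^2
$$
is positive everywhere and grows quadratically, so $q\ge\alpha(1+V)$. By (3), a step with $C\ge T$ multiplies $\mathbb E[1+V]$ by at least $1+\alpha C(C-T)$ and then adds at least $T^2q(0)>0$. Iterating gives the claim. ∎

Thus, from every starting point outside a proper subspace, any schedule that stays uniformly above $T_k$ diverges exponentially in mean square. Inhomogeneity does not move the threshold. Since (3) holds for every $x$ and $C$, choosing the step size from the past iterates does not move it either.

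## 4. SGD-$k$ with Reshuffled Samples

We first represent an epoch exactly by powers of an operator on a larger space (§4.1). We then show that this operator contracts under suitable weights (§4.2), and we derive the threshold (§4.3).

**Definition 4.1 (Reshuffled SGD-$k$).** Let $(Q,r)$ be uniform on $(Q_1,r_1),\dots,(Q_n,r_n)$, and let $1\le k\le n$. Each epoch draws an independent uniform permutation and cuts it into $\lfloor n/k\rfloor$ consecutive batches of size $k$, discarding any remainder. These batches are used in (1).

The numbers $T_k$ are still defined by (2). Fix $C>0$ and an integer $1\le\ell\le n/k$, and let
$$
\Phi_\ell(Y)=\mathbb E[PYP'],\qquad P=(I-C\bar Q_\ell)\cdots(I-C\bar Q_1).
$$
Reversing the batches preserves their joint law and transposes $P$, so $\Phi_\ell$ is self-adjoint. By Lemma 2.3, we can fix $Y$ with $\|Y\|_F=1$ and $\|\Phi_\ell\|=\langle Y,\Phi_\ell Y\rangle$.

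*Table 1. Notation for §4.*

| Notation | Value |
|---|---|
| $\gamma$ | $C\lambda_1$ |
| $\varepsilon$ | $C/(kT_1)$ |
| $\tau$ | $k/n$ |
| $d$ | $\ell\min\{k,2\}$, which is at most $n$ |
| $h$ | $C\langle Y,\mathcal LY\rangle$, which lies in $[2C\lambda_p,\,2\gamma]$ |
| $K$ | An absolute constant, which may change between lines |

Since $T_1\le2/\lambda_1$, we have $\gamma\le2k\varepsilon$.

### 4.1. A Representation of an Epoch

We prevent a sample from being reused by attaching to it a variable whose square is zero. Such commuting variables are a standard counting device (see [18]). We realize them on the toy Fock space of [19].

Let $\mathcal K=(\mathbb R^2)^{\otimes n}$. Its standard basis is indexed by subsets $S\subseteq\{1,\dots,n\}$, and we write $\Omega$ for the vector of the empty set. For $a>0$, let $\Pi_i$ and $J_i$ act on the $i$th factor by
$$
\Pi=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad J(a)=\begin{pmatrix}1&-1/a\\a&-1\end{pmatrix}.
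$$
Then $J(a)^2=0$ and $\|J(a)\|=a+1/a$. The operator $\mathcal N=\sum_i\Pi_i$ multiplies the basis vector of $S$ by $|S|$.

We work on $\mathbb R^{p\times p}\otimes\mathcal K$ and omit tensor signs between operators on the two factors. Define
$$
A^L=\frac1n\sum_iQ_i^LJ_i,\qquad A^R=\frac1n\sum_iQ_i^RJ_i,\qquad B=\frac1n\sum_iQ_i^LQ_i^RJ_i,
$$
and, for $y>0$,
$$
M(y,a)=I-yC(A^L+A^R)+\frac{yC^2}kB+y^2C^2\Big(1-\frac1k\Big)A^LA^R .
$$
Finally, let $\psi_0=Y\otimes\Omega$ and $F(y)=\langle\psi_0,M(y,1)^\ell\psi_0\rangle$.

**Lemma 4.2.** *Let $G$ have density $t^n\exp(-t)/n!$ on $(0,\infty)$. Then $\|\Phi_\ell\|=\mathbb E[F(n/G)]$. Moreover, with $W=\exp(-\tau\mathcal N)$ and $a_j=\exp(\tau(\ell+1-2j))\in[1/3,3]$,*
$$
F(y)=\big\langle\psi_0,\;[WM(y,a_\ell)W]\cdots[WM(y,a_1)W]\,\psi_0\big\rangle.\tag{5}
$$

*Proof.* Let $\sigma$ be the permutation. A batch acts on second moments by
$$
I-\frac Ck\sum_s\big(Q^L_{\sigma(s)}+Q^R_{\sigma(s)}\big)+\frac{C^2}{k^2}\sum_sQ^L_{\sigma(s)}Q^R_{\sigma(s)}+\frac{C^2}{k^2}\sum_{s\ne s'}Q^L_{\sigma(s)}Q^R_{\sigma(s')},
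$$
where $s$ and $s'$ range over its $k$ positions.

Multiply these operators, and select one of the four terms from each. Every resulting product involves the same number $j\le d$ of distinct positions. Whichever positions these are, their labels are uniform over the $n!/(n-j)!$ tuples of distinct indices. Summing over the positions therefore replaces the three coefficients by $C$, $C^2/k$ and $C^2(1-1/k)$.

The same selection in $M(y,1)^\ell$ has these coefficients, multiplied by $(y/n)^j$. It is summed over all tuples of indices with weight $\langle\Omega,J_{i_1}\cdots J_{i_j}\Omega\rangle$. The $J_i$ commute and square to zero, so this weight is $1$ for distinct indices and $0$ otherwise. Since $\mathbb E[G^{-j}]=(n-j)!/n!$, the first claim follows.

For (5), use $M(y,a)=a^{\mathcal N}M(y,1)a^{-\mathcal N}$, $\;a_{j+1}^{-\mathcal N}W^2a_j^{\mathcal N}=I$, and $\mathcal N\psi_0=0$. The range of $a_j$ follows from $\tau\ell\le1$. ∎

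Conjugation by exponential weights is a familiar idea from spectral theory [20]. Here the weights move with the step, which inserts the damping factors $W$ without changing $F$.

### 4.2. Contraction over an Epoch

The damping $W$ acts strongly on large subsets $S$. The next lemma controls small subsets, using only the threshold $T_1$.

**Lemma 4.3.** *For every $S\subseteq\{1,\dots,n\}$ and $t>0$,*
$$
\frac1n\sum_{i\in S}Q_i\preceq tH+\frac{|S|}{2tnT_1}I .
$$

*Proof.* For a unit vector $v$, testing (2) with $vv'$ gives $\frac1n\sum_i(v'Q_iv)^2\le2v'Hv/T_1$. Hence
$$
\frac1n\sum_{i\in S}v'Q_iv\le\Big(\frac{2|S|\,v'Hv}{nT_1}\Big)^{1/2}\le t\,v'Hv+\frac{|S|}{2tnT_1}.\qquad∎
$$

We will repeatedly use the following form of the Cauchy–Schwarz inequality. If $R_i\succeq0$ act on the matrix factor and $Z_i$ act on $\mathcal K$, then
$$
\Big|\sum_i\langle\phi_i,R_iZ_i\psi_i\rangle\Big|\le\max_i\|Z_i\|\Big(\sum_i\langle\phi_i,R_i\phi_i\rangle\Big)^{1/2}\Big(\sum_i\langle\psi_i,R_i\psi_i\rangle\Big)^{1/2}.\tag{6}
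$$

**Lemma 4.4.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\delta\in(0,1/2]$ and $a\in[1/3,3]$. If $y\gamma\le2-\delta$ and $\max\{y,1\}\,\varepsilon\le c_0\delta^4$, then, for every $\psi$,*
$$
\|WM(y,a)W\psi\|^2\le\|\psi\|^2-\frac{\delta yC}8\langle\psi,\mathcal L\psi\rangle .
$$

*Proof.* Put $\eta=yC$, $\rho=\max\{y,1\}\,\varepsilon\le1$, and $M=M(y,a)$. We compare $M$ with the gradient descent operator $M_0=(I-\eta H^L)(I-\eta H^R)$. Define
$$
\Gamma=\eta\mathcal L+\tau\mathcal N,\qquad\|\psi\|_\Gamma^2=\langle\psi,\Gamma\psi\rangle,\qquad[Z]=\|\Gamma^{-1/2}Z\Gamma^{-1/2}\|.
$$
In the first two steps, $A$, $H$ and $Q_i$ all carry the same superscript, either $L$ or $R$.

*Step 1: $[\eta(A-H)]\le10\rho^{1/4}$.* Apply Lemma 4.3 with $t=\sqrt\rho$ on each basis vector of $\mathcal K$. Since $\eta/(nT_1)=y\varepsilon\tau$,
$$
\frac\eta n\sum_iQ_i\Pi_i\preceq\sqrt\rho\,\eta H+\frac{y\varepsilon}{2\sqrt\rho}\,\tau\mathcal N\preceq\sqrt\rho\,\Gamma.\tag{7}
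$$
The upper left entry of $J(a)-I$ is zero. Therefore
$$
J_i-I=\Pi_i(J_i-I)+(I-\Pi_i)(J_i-I)\Pi_i,\qquad\|J_i-I\|\le5.
$$
Apply (6) to each of the two terms with $R_i=\eta Q_i/n$, absorbing the outer $\Pi_i$ into $\phi_i$ or $\psi_i$. In each case, one factor is controlled by (7) and the other by $\eta H\preceq\Gamma$. Each term thus contributes at most $5\rho^{1/4}$.

*Step 2: $\|\eta A\psi\|_\Gamma\le K\|\psi\|_\Gamma$.* By (6) and $\|J_i\|\le4$,
$$
\|\eta A\psi\|^2\le16\,\eta\lambda_1\langle\psi,\eta H\psi\rangle\le32\langle\psi,\eta H\psi\rangle.\tag{8}
$$
The same bound holds for the adjoint of $A$. Since $\eta\mathcal L\preceq4I$, this controls the part of $\|\eta A\psi\|_\Gamma^2$ that comes from $\eta\mathcal L$.

For the other part, write $\psi=\sum_j\psi^{(j)}$ with $\mathcal N\psi^{(j)}=j\psi^{(j)}$. The vector $A\psi^{(j)}$ has components only at the levels $j-1$, $j$ and $j+1$. So, by (8),
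$$
\langle\eta A\psi,\mathcal N\eta A\psi\rangle\le3\sum_j(j+1)\|\eta A\psi^{(j)}\|^2\le192\langle\psi,\mathcal N\psi\rangle+96\langle\psi,\eta H\psi\rangle .
$$
Multiplying by $\tau\le1$ completes this step.

*Step 3: $[M-M_0]\le\delta/8$.* Let $\Delta^L=\eta(A^L-H^L)$ and $\Delta^R=\eta(A^R-H^R)$. Then
$$
M-M_0=-\Delta^L-\Delta^R+\Delta^L\,\eta A^R+\eta H^L\Delta^R+\frac{\eta C}kB-\frac{\eta^2}kA^LA^R .
$$
The operator $\eta H^L$ commutes with $\Gamma$ and has norm at most $2$. Together with Steps 1 and 2, this bounds $[\,\cdot\,]$ of the first four terms by $K\rho^{1/4}$.

By (6) and $\mathcal D_1\preceq\mathcal L/T_1$, the fifth term contributes at most $4\varepsilon$. By (8), the sixth contributes at most $16y\gamma/k\le32y\varepsilon$. Hence $[M-M_0]\le K\rho^{1/4}$, which is at most $\delta/8$ when $c_0$ is small enough.

*Step 4: conclusion.* Let $R=W^2(|M_0|+\delta\Gamma/8)$, in which all factors commute. Step 3 and the Cauchy–Schwarz inequality give
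$$
|\langle\phi,WMW\psi\rangle|\le\langle\phi,R\phi\rangle^{1/2}\langle\psi,R\psi\rangle^{1/2}.\tag{9}
$$
Take a joint eigenvector of $\eta H^L$, $\eta H^R$ and $\tau\mathcal N$, with eigenvalues $\mu,\nu\in(0,2-\delta]$ and $z\ge0$. We have $|1-\mu|\le1-\delta\mu/2$, and likewise for $\nu$. Thus $|1-\mu||1-\nu|\le1-\delta(\mu+\nu)/4$. The eigenvalue of $R$ is therefore at most
$$
\exp(-2z)\Big(1-\frac{\delta(\mu+\nu)}8+\frac{\delta z}8\Big)\le1-\frac{\delta(\mu+\nu)}8 .
$$
So $R\preceq I-\delta\eta\mathcal L/8\preceq I$. Taking the supremum over unit vectors $\phi$ in (9) proves the lemma. ∎

The variable $y=n/G$ is unbounded, so we also need an estimate for large $y$. Its excess over $1$ must be proportional to $h$, because the contraction in Lemma 4.4 can be arbitrarily weak.

**Lemma 4.5.** *If $\varepsilon\le1$, then $F(y)\le1+4\ell h\,y(1+8\gamma y)^{d-1}$ for every $y>0$.*

*Proof.* Let $U=(C\mathcal L)^{1/2}$, and write $M(y,1)=I+UZU$. Apply (6) with $\|J(1)\|=2$, as above. The three nonconstant terms of $M$ contribute at most $2y$, $2y\varepsilon$ and $4\gamma y^2\mathbf 1_{k\ge2}$ to $\|Z\|$. Hence
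$$
\|Z\|\le\zeta:=4y(1+\gamma y\mathbf 1_{k\ge2}).
$$
Moreover,
$$
M(y,1)^\ell-I=\sum_{j<\ell}UZ(I+U^2Z)^jU .
$$
Since $\|U\psi_0\|^2=h$ and $\|U^2\|=2\gamma$, we obtain $F(y)\le1+\ell h\zeta(1+2\gamma\zeta)^{\ell-1}$. Finally, $\zeta\le4y(1+8\gamma y)^{\min\{k,2\}-1}$ and $1+2\gamma\zeta\le(1+8\gamma y)^{\min\{k,2\}}$. ∎

**Lemma 4.6.** *There is an absolute constant $c\in(0,1]$ such that, if $\delta\in(0,1/2]$, $\gamma\le2(1-\delta)$ and $\varepsilon\le c\delta^4$, then*
$$
\|\Phi_\ell\|\le\exp(-\delta\ell C\lambda_p/64).
$$

*Proof.* Take $c\le10^{-5}c_0$, and let $y=n/G$. We first find a cutoff $y_0\in[1,10^5]$ such that
$$
y_0\gamma\le2-\delta,\qquad\Theta:=\mathbb E\big[y(1+8\gamma y)^{d-1}\mathbf 1_{y>y_0}\big]\le\delta\,10^{-3\ell}.\tag{10}
$$

*Case 1: $\gamma\le10^{-6}$.* The hypotheses then also hold with $\delta=1/2$, for which the conclusion is stronger. So assume $\delta=1/2$. Let $y_0=10^5$ and $\beta=y_0^{-1}+8\gamma\le1.8\times10^{-5}$. For $y>y_0$, we have $(1+8\gamma y)^{d-1}\le(1+8\gamma y)^{n-1}\le(\beta y)^{n-1}$. Using $n^n/n!\le\exp(n)$,
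$$
\Theta\le\beta^{n-1}\frac{n^n}{n!}\int_0^{n/y_0}\exp(-t)\,dt\le n\,(5\times10^{-5})^n\le\tfrac12\,10^{-3\ell}.
$$

*Case 2: $\gamma>10^{-6}$.* Now the batch is large, because
$$
k\ge\frac\gamma{2\varepsilon}\ge\frac{10^{-6}}{2c\delta^4}.\tag{11}
$$
Let $y_0=1+\delta/2$, so that $y_0\gamma\le2-\delta$. Let $j=\lfloor\delta n/8\rfloor$. For small $c$, (11) gives $\delta k\ge32$, and hence $j\ge\delta n/16\ge\delta k\ell/16\ge2\ell$. Also,
$$
\mathbb E[y^j]=\prod_{i=0}^{j-1}(1-i/n)^{-1}\le\exp(j^2/n)\le\exp(\delta j/8),\qquad y_0^{-j}\le\exp(-\delta j/4).
$$
For $y\ge1$, the integrand in $\Theta$ is at most $(17y)^{2\ell}$. Therefore
$$
\Theta\le17^{2\ell}y_0^{2\ell-j}\,\mathbb E[y^j]\le\big(452\exp(-\delta^2k/128)\big)^\ell .
$$
By (11), a small absolute $c$ makes the base at most $10^{-3}\delta$ for all $\delta\in(0,1/2]$. This proves (10).

We now combine the two ranges of $y$. Define
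$$
u=\frac\delta{16}\big(h+2(\ell-1)C\lambda_p\big).
$$
Then $u\ge\delta h/16$, $\;u\ge\delta\ell C\lambda_p/8$, and $u\le\min\{\ell h,\ell/8\}$.

For $y\le y_0$, apply Lemma 4.4 to each factor in (5). Use $C\langle\psi_0,\mathcal L\psi_0\rangle=h$ for the first factor, and $\mathcal L\succeq2\lambda_pI$ for the others. This gives $F(y)\le\exp(-uy)$. For $y>y_0$, use Lemma 4.5 and $1\le\exp(-uy)+\ell hy$. By Lemma 4.2,
$$
\|\Phi_\ell\|\le\mathbb E[\exp(-uy)]+5\ell h\,\Theta .
$$
Since $n/G\ge\frac12-G/(16n)$, the first term is at most
$$
\exp(-u/2)\Big(1-\frac u{16n}\Big)^{-(n+1)}\le\exp(-u/4).
$$
By (10), the second term is at most $80\ell u\,10^{-3\ell}\le(u/8)\exp(-u/4)$. Thus
$$
\|\Phi_\ell\|\le(1+u/8)\exp(-u/4)\le\exp(-u/8)\le\exp(-\delta\ell C\lambda_p/64).\qquad∎
$$

### 4.3. The Threshold under Reshuffling

We can now state the main results. Throughout, $c$ is the absolute constant of Lemma 4.6.

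**Theorem 4.7 (Homogeneous Minimizer, Reshuffling).** *Let $\theta^*$ be homogeneous, and let $\delta\in(0,1/2]$. Suppose that the step sizes of reshuffled SGD-$k$ satisfy*
$$
0\le C_j\le\min\Big\{(1-\delta)\frac2{\lambda_1},\;c\,\delta^4kT_1\Big\}\quad\text{for all }j.\tag{12}
$$
*Then, for every $N$,*
$$
\mathbb E[e_N]\le\|H\|_F\,\|x_0\|^2\exp\Big(-\frac{\delta\lambda_p}{100}\sum_{j\le N}C_j\Big).
$$

*Proof.* Let $C$ be the right side of (12). Consider an initial segment of one epoch, with ordered product $P=\prod_j(I-C_j\bar Q_j)$. Let $\xi_j$ be independent Bernoulli variables with means $C_j/C$, independent of the permutation. Put $\tilde P=\prod_j(I-\xi_jC\bar Q_j)$.

Given the permutation, $\tilde P$ has mean $P$. Given the $\xi_j$, the selected batches have the same law as the first $\ell=\sum_j\xi_j$ batches of an epoch. With $\Phi_0=I$, Jensen's inequality therefore gives, for $\Sigma\succeq0$,
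$$
0\preceq\mathbb E[P\Sigma P']\preceq\mathbb E[\tilde P\Sigma\tilde P']=\mathbb E[\Phi_\ell(\Sigma)].
$$
The Frobenius norm is monotone on positive semidefinite matrices. Let $z=\delta C\lambda_p/64\le1/64$, so that $1-\exp(-z)\ge0.64z$. By Lemma 4.6,
$$
\|\mathbb E[P\Sigma P']\|_F\le\|\Sigma\|_F\prod_j\Big(1-\frac{C_j}C\big(1-\exp(-z)\big)\Big)\le\|\Sigma\|_F\exp\Big(-\frac{\delta\lambda_p}{100}\sum_jC_j\Big).\tag{13}
$$
Epochs are independent, so we may apply (13) to each in turn, starting from $\Sigma=x_0x_0'$. The result follows from $\mathbb E[e_N]=\langle H,\mathbb E[x_Nx_N']\rangle$. ∎

**Theorem 4.8 (Inhomogeneous Minimizer, Reshuffling).** *For an arbitrary minimizer, (12) implies that $\mathbb E[e_N]$ is bounded. If also $\sum C_j=\infty$, then*
$$
\limsup\mathbb E[e_N]\le\kappa\limsup C_N,
$$
*where $\kappa$ depends only on the problem, $k$ and $\delta$.*

*Proof.* Let $t$ be the sum of the step sizes in an epoch, which is bounded by (12). The epoch maps $x$ to $Px+v$, where $(P,v)$ is independent of $x$. Expanding (1) gives
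$$
\|P-I\|\le\kappa t,\qquad\|v\|\le\kappa t,\qquad\Big\|v+\sum_jC_j\bar g_j\Big\|\le\kappa t^2 .
$$
Each $\bar g_j$ has mean zero, so $\|\mathbb E[v]\|\le\kappa t^2$.

Let $\Sigma=\mathbb E[xx']$, and note that $\|\mathbb E[x]\|^2\le\|\Sigma\|_F$. Writing $P=I+(P-I)$ gives $\|\mathbb E[Pxv']\|_F\le\kappa t^2\|\Sigma\|_F^{1/2}$. By (13) and Young's inequality, the second moment $\Sigma_+$ after the epoch satisfies
$$
\|\Sigma_+\|_F\le(1-2\alpha t)\|\Sigma\|_F+\kappa t^2\big(1+\|\Sigma\|_F^{1/2}\big)\le(1-\alpha t)\|\Sigma\|_F+\kappa t^2 .
$$
Now (4) proves both claims at the ends of epochs. Inside an epoch, $\|x_N\|^2\le\kappa(\|x\|^2+t^2)$, which extends them to all $N$. ∎

As in [1], we ask for a threshold that is valid for all schedules. For a homogeneous problem, let $T_k^{\rm RR}$ be the supremum of those $C$ for which reshuffled SGD-$k$ has $\mathbb E[e_N]\to0$ from every starting point, for every schedule in $[0,C]$ with $\sum C_j=\infty$.

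**Theorem 4.9 (Reshuffling Threshold).** *For every homogeneous problem and every $1\le k\le n/2$,*
$$
\frac c{16}\,T_k\le T_k^{\rm RR}\le\min\Big\{2T_k,\;\frac2{\lambda_1}\Big\}.
$$
*Moreover, let $k_*=2/(\lambda_1T_1)$. If $16k_*/c\le k\le n/2$, then*
$$
\Big(1-\Big(\frac{k_*}{ck}\Big)^{1/4}\Big)\frac2{\lambda_1}\le T_k^{\rm RR}\le\frac2{\lambda_1}.
$$

*Proof.* The first lower bound follows from Theorem 4.7 with $\delta=1/2$ and Lemma 2.4. The second follows from Theorem 4.7 with $\delta=(k_*/(ck))^{1/4}$.

For the upper bound, use step size $C$ on the first batch of each epoch and $0$ on the others. This reduces to the setting of [6]. By the variance formula for sampling without replacement, an epoch acts on second moments by
$$
\Phi_1=I-C\mathcal L+C^2\mathcal D_{k'},\qquad k'=\frac{k(n-1)}{n-k}\in[k,2k].
$$
If $C>T_{k'}$, then $\|\Phi_1\|>1$. By Lemma 2.3, this norm is an eigenvalue with an eigenvector $Y\succeq0$. Writing $Y$ as a sum of matrices $x_0x_0'$ yields a starting point with unbounded $\mathbb E[e_N]$. Hence $T_k^{\rm RR}\le T_{k'}$, and Lemma 2.4 finishes the proof. ∎

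Therefore, reshuffled SGD-$k$ has the same two phases as independent SGD-$k$. For $k\le k_*$, its threshold is of order $kT_1$. For $k\gg k_*$, it approaches the threshold of gradient descent.

The upper bound concerns all schedules, and a particular schedule can do much better. For example, with scalar curvatures $1$ and $s$ and a homogeneous minimizer, reshuffled SGD-1 with step size $1$ terminates after one epoch, although $T_1\to0$ as $s\to\infty$. So the divergence statement of Theorem 3.2 cannot carry over to reshuffling.

## 5. A Study of the Constant

We have not optimized $c$, and the value given by the proof is very small. For single samples and a step size that is constant within each epoch, a continuous version of the argument gives a moderate constant.

**Theorem 5.1 (Single Samples).** *If $k=1$ and $0<C\le T_1/16$, then $\|\Phi_n\|\le\exp(-nC\lambda_p/4)$.*

*Proof.* Let $L_i=C(Q_i^L+Q_i^R)$, $D_i=C^2Q_i^LQ_i^R$ and $\Lambda=\sum_iL_i=nC\mathcal L$. By (2), and by Lemma 4.3 with $t=1/6$,
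$$
\sum_iD_i\preceq\frac\Lambda{16},\qquad\sum_iL_i\Pi_i\preceq\frac\Lambda6+\frac38\mathcal N.\tag{14}
$$
Put $Z(a)=\sum_i(D_i-L_i)J_i$. In the expansion of $\Phi_n$, each ordered tuple of $j$ distinct indices has weight $\binom nj(n-j)!/n!=1/j!$. As in Lemma 4.2, it follows that $\|\Phi_n\|=\langle\psi_0,\exp(Z(1))\psi_0\rangle$.

For $t\in[0,1]$, let $a=\exp(1/2-t)$ and $\psi(t)=a^{\mathcal N}\exp(tZ(1))\psi_0$. Then
$$
\psi(0)=\psi_0,\qquad\dot\psi=(Z(a)-\mathcal N)\psi,\qquad\|\Phi_n\|=\langle\psi_0,\psi(1)\rangle .
$$
The symmetric part of $J(a)$ has diagonal $(1,-1)$ and off-diagonal entry $s=\sinh(1/2-t)$, where $s^2\le1/3$. It therefore lies between $\frac23I-\frac83\Pi$ and $\frac65I$. By (14), the symmetric part of $Z(a)-\mathcal N$ is at most
$$
\frac3{40}\Lambda-\frac23\Lambda+\frac83\Big(\frac\Lambda6+\frac38\mathcal N\Big)-\mathcal N\preceq-\frac\Lambda8\preceq-\frac{nC\lambda_p}4I .
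$$
Grönwall's inequality gives $\|\psi(1)\|\le\exp(-nC\lambda_p/4)$. ∎

De Sa [9] showed that reshuffling can slow convergence. The next example shows that $1/16$ cannot be replaced by $1$.

**Theorem 5.2 (A Loss Is Necessary).** *There are five positive definite $2\times2$ matrices with $T_1>1$ for which reshuffled SGD-1, with $r=0$, step size $1$ and $x_0=(1,0)'$, diverges exponentially with probability one.*

*Proof.* Let $(u_i)=(3,3,-2,-2,-2)$ and $(t_i)=t\,(-1,-1,1,1,1)$. For a uniform permutation $\sigma$, define
$$
S_\sigma=\sum_{i<j}u_{\sigma(i)}u_{\sigma(j)}\prod_{i<l<j}t_{\sigma(l)} .
$$
At $t=1$, the last product has mean $1$ for the pair of labels $\{1,2\}$, and mean $1/3$ for every other pair. Hence $\mathbb E[S_\sigma]=9-12+4=1$. By continuity, we can fix $t\in(0,1)$ with $\mathbb E[S_\sigma]>0$.

For small $\omega>0$, let
$$
Z_i=\begin{pmatrix}1&\omega u_i\\\omega u_i&t_i\end{pmatrix},\qquad Q_i=I+(1-\omega^3)Z_i\succ0 .
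$$

First consider the self-adjoint map $\Psi(X)=\frac15\sum_iZ_iXZ_i$. At $\omega=0$, its eigenvalues are $1,t/5,t/5,t^2$. Since $\sum u_i=0$, it maps $\mathrm{diag}(1,0)$ to $\mathrm{diag}(1,6\omega^2)$. Split the space into the span of $\mathrm{diag}(1,0)$ and its orthogonal complement. The first diagonal block of $\Psi$ equals $1$, the off-diagonal block is $O(\omega^2)$, and the other diagonal block stays uniformly below $1$. So the top eigenvalue is $1+O(\omega^4)$. Therefore
$$
I-\mathcal L+\mathcal D_1=(1-\omega^3)^2\Psi\prec I,
$$
which means that $T_1>1$.

Next, a reshuffled epoch multiplies $x$ by
$$
-(1-\omega^3)^5\begin{pmatrix}1+\omega^2S_\sigma+O(\omega^4)&\omega b_\sigma+O(\omega^3)\\\omega\tilde b_\sigma+O(\omega^3)&t^5+O(\omega^2)\end{pmatrix}.
$$
Reversing $\sigma$ exchanges $b_\sigma$ and $\tilde b_\sigma$, so they have the same mean $b$.

Let $w_j$ be the ratio of the second coordinate to the first after $j$ epochs. Since $t^5<1$, induction gives, uniformly in $j$,
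$$
w_j=O(\omega),\qquad w_j=t^5w_{j-1}+\omega\tilde b_{\sigma_j}+O(\omega^3).
$$
In epoch $j$, the logarithm of the modulus of the first coordinate increases by $\omega^2S_{\sigma_j}+\omega b_{\sigma_j}w_{j-1}+O(\omega^3)$.

Apply the strong law for bounded martingale differences. Almost surely, every limit point of the averages of $w_j$ is $\omega b/(1-t^5)+O(\omega^3)$, and the averages of $(b_{\sigma_j}-b)w_{j-1}$ tend to zero. The growth rate per epoch is therefore at least
$$
\omega^2\Big(\mathbb E[S_\sigma]+\frac{b^2}{1-t^5}\Big)-O(\omega^3),
$$
which is positive for small $\omega$. ∎

## 6. Conclusion

We asked whether the threshold behind the deterministic mechanism of [1] survives varying step sizes and shuffled data. With independent samples, one threshold is exact for all schedules and for both types of minimizer. Under reshuffling, the threshold for all schedules agrees with it up to absolute constants, and it approaches the gradient descent threshold for large batches. Our results concern quadratic problems and the mean-square error. The best constant in Theorem 4.9, the best power of $\delta$ in (12), and an extension to nonconvex problems remain open.

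## References

[1] V. Patel, The impact of local geometry and batch size on stochastic gradient descent for nonconvex problems, arXiv:1709.04718.

[2] A. Défossez and F. Bach, Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions, AISTATS, 2015.

[3] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli and A. Sidford, Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification, JMLR 18, 2018.

[4] L. Wu, C. Ma and W. E, How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective, NeurIPS, 2018.

[5] C. Ma and L. Ying, On linear stability of SGD and input-smoothness of neural networks, NeurIPS, 2021.

[6] R. Mulayoff and T. Michaeli, Exact mean square linear stability analysis for SGD, COLT, 2024.

[7] B. Recht and C. Ré, Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences, COLT, 2012.

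[8] Z. Lai and L.-H. Lim, Recht–Ré noncommutative arithmetic-geometric mean conjecture is false, ICML, 2020.

[9] C. De Sa, Random reshuffling is not always better, NeurIPS, 2020.

[10] C. Yun, S. Sra and A. Jadbabaie, Can single-shuffle SGD be better than reshuffling SGD and GD?, arXiv:2103.07079.

[11] B. Peng, A resolution of the SS–RS–GD inequalities, arXiv:2607.22620.

[12] Why and when does random reshuffling beat SGD?, arXiv:2612.12053.

[13] K. Mishchenko, A. Khaled and P. Richtárik, Random reshuffling: simple analysis with vast improvements, NeurIPS, 2020.

[14] Z. Liu, Random reshuffling dominates stochastic gradient descent, arXiv:2606.32005; extended version, arXiv:2611.07406.

[15] Z. Chen and Z. Zhang, Large-step last-iterate convergence of random-reshuffling stochastic gradient descent, arXiv:2610.19444.

[16] J. Lok, R. Sonthalia and E. Rebrova, Error dynamics of mini-batch gradient descent with random reshuffling for least squares regression, arXiv:2406.03696.

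[17] D. E. Evans and R. Høegh-Krohn, Spectral properties of positive maps on C\*-algebras, J. London Math. Soc. 17, 1978.

[18] P. Feinsilver and J. McSorley, Zeons, permanents, the Johnson scheme, and generalized derangements, Int. J. Combin., 2011.

[19] P.-A. Meyer, *Quantum Probability for Probabilists*, Lecture Notes in Mathematics 1538, Springer, 1993.

[20] J.-M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Comm. Math. Phys. 34, 1973.
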